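\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal H}

\title{Memory flows compute: branch selection and universality in input-driven Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-timescale input-driven Hopfield network retrieves memories along a transition graph. Its existing theory allows one successor per memory, so that the network can only replay a list. We analyze graphs with arbitrary branching. For nearly orthogonal memories, we prove that the full nonlinear system moves to the most recently primed successor, comparing histories lexicographically. The result holds for all time at a fixed timescale ratio, provided each comparison is settled within a bounded past. This rule makes the network a universal space-bounded computer whose program is the unweighted graph. Deciding whether a memory is ever retrieved is PSPACE-complete. The longest retrieval cycle that the rule generates on $P$ memories has length $\exp(\Theta(P\log P))$, compared with $P$ without branching. Every $n$-state machine can be realized with $O(\sqrt{n\log n})$ memories, and this order is optimal.
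\end{abstract}

\section{Introduction}
Hopfield networks retrieve a stored pattern by relaxing to it~\citep{Hop}. Delayed or slowly modulated interactions turn this relaxation into a sequence of retrievals~\citep{Kle,SK,HSX}, and dense interactions allow very long sequences~\citep{Cha,EDEN}. In the basic versions of these models, each position in a sequence uses its own stored pattern. The same holds for the sequential input-driven plasticity (IDP) model of Betteti, Martin, Pedersen, Zampieri and Baggio~\citep{BMPZB}, which builds on~\citep{IDP,BBZ} and is motivated by sequential reasoning. They derive escape times and gain thresholds in the singular limit, for graphs of out-degree at most one. They leave open the treatment of branching graphs, the timescale separation needed for noise-free transitions, and the control of transitions by inputs. Behind these problems is the question of whether a flow of memories can do more than replay.

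Branch choice has been studied in latching networks, where it is driven by noise and biased by synaptic weights~\citep{Kok}. Attractor networks can realize finite state machines with an attractor for each state~\citep{AP,Cot}. Much more is possible when individual weights are engineered. Continuous-time Hopfield networks are then computationally universal~\citep{SO}, binary networks with $N$ neurons have orbits of length $2^N$~\citep{MGB} and robust orbits of length $\exp(\Omega(\sqrt N/\log N))$~\citep{Kum}, and $O(\sqrt{n\log n})$ threshold units with weights $\pm1$ implement any $n$-state machine~\citep{HH}. These constructions do not compute by retrieving generic stored memories.

Here we show that the sequential IDP model computes through retrieval alone. A retrieved memory raises the saliency of all its successors, and those that are not chosen keep a fading trace of this \emph{priming}. The traces form a writable working memory. We make three contributions. First, we find the branch selection rule and prove that the full system follows it, including through the fast jumps (Theorem~\ref{thm:rule}). For random memories, this also locates the boundary of noise-free retrieval at a timescale ratio of order $1/\log N$. Second, we compile programs into transition graphs, which gives universality and the maximal cycle length (Theorems~\ref{thm:univ} and~\ref{thm:length}). Third, we determine how many memories an input-driven finite state machine needs (Theorem~\ref{thm:fsm}).

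\section{The sequential IDP Hopfield model on branching graphs}

\paragraph{The dynamics.}
Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ and $M=N^{-1/2}[\xi^1,\dots,\xi^P]$. Let $A\in\{0,1\}^{P\times P}$ have zero diagonal, and call $\mu$ a \emph{successor} of $\nu$ if $A_{\mu\nu}=1$. Degrees are unrestricted. We study
\begin{equation}\label{eq:model}
\begin{cases}
\eps\dot x=-x+M\operatorname{diag}(|z|)M^\top\Psi(x)+\iota\sum_\mu\xi^\mu,\\[1mm]
\dot z=-z+\frac{\kappa}{\sqrt N}AM^\top\Psi(x).
\end{cases}
\end{equation}
The map $\Psi$ acts componentwise by either of the activations used in~\citep{BMPZB}: SmoothF, $\psi(s)=s/(1+|s|)$, or $\psi=\tanh$. For $\iota=0$ this is their model with saliency function $|z|$. The small constant bias $\iota$ is used only for exactly orthogonal memories, where each line $\mathbb R\xi^\nu$ would otherwise be invariant.

Write $\av{\cdot}$ for the average over neurons, with products taken componentwise. Set $m_\mu=\av{\xi^\mu\Psi(x)}$ and $c_{\mu\nu}=\av{\xi^\mu\xi^\nu}$. A solution starting in the span of the memories has the form $x=\sum_\lambda y_\lambda\xi^\lambda$, where
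\begin{equation}\label{eq:y}
\eps\dot y_\lambda=-y_\lambda+|z_\lambda|m_\lambda+\iota,\qquad \dot z=-z+\kappa Am .
\end{equation}
For $\alpha>1$, let $\gamma(\alpha)$ be the positive root of $\gamma=\alpha\psi(\gamma)$. As in~\citep{BMPZB}, put $g=\psi\circ\gamma$ and $h=1/(\psi'\circ\gamma)$. A memory of saliency $\alpha$ has amplitude $\gamma(\alpha)$, and it loses stability when another saliency reaches $h(\alpha)$. We have $h=\alpha^2$ for SmoothF. For $\tanh$ we have $h=\cosh^2\gamma$ and $\alpha=\gamma\coth\gamma$. In both cases
\begin{equation}\label{eq:h}
h(\alpha)\ge\alpha^2,\qquad \alpha/h(\alpha)\text{ is decreasing.}
\end{equation}

\paragraph{The memories.}
\begin{assumption}[Nearly orthogonal memories]\label{ass}
The average of any product of two or four distinct memories is at most $\rho>0$ in absolute value. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $\iota=0$ and $|c_{\mu\nu}|\ge\rho^{3/2}$ for all $\mu\ne\nu$;
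\item[(b)] $\iota=\rho$ and $c_{\mu\nu}=0$ for all $\mu\neq\nu$.
\end{itemize}
\end{assumption}
Independent uniform memories satisfy (a) with $\rho=N^{-2/5}$, with probability $1-O(P^2N^{-1/10})$. This follows from Hoeffding's inequality and the bound $O(N^{-1/2})$ on binomial point masses. Case (b) is realized with $N\le4P^2$ by the standard four-wise independent family $\xi^\mu_{(s,t)}=(-1)^{\operatorname{Tr}(s\mu+t\mu^3)}$, with $s,t,\mu\in\mathbb F_{2^k}$ and $\mu\neq0$~\citep{ABI}. Remark~\ref{rem:orth} treats arbitrary orthogonal memories.

\section{Priming: the rule of the road}

The network starts at a memory $\nu_0$. Its initial saliencies are specified by a \emph{prompt} $\pi\in\{0,\frac1P,\dots,1\}^P$ with $\pi_{\nu_0}=1$:
\begin{equation}\label{eq:init}
x(0)=\gamma(Z_0)\xi^{\nu_0},\qquad z(0)=Z_0\pi .
\end{equation}

\begin{definition}[Priming walk]
Set $\sigma_0=1$. Given $(\nu_k,\sigma_k)_{k\le n}$, the \emph{history} of $\mu$ is the word
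\[
\cH_n(\mu)=(\sigma_nA_{\mu\nu_n},\ \sigma_{n-1}A_{\mu\nu_{n-1}},\ \dots,\ \sigma_0A_{\mu\nu_0},\ \pi_\mu).
\]
Step $n$ leads to the successor $\nu_{n+1}$ of $\nu_n$ whose word $\sigma_n\cH_n$ is lexicographically largest. The step is undefined if there is no unique such successor. Its \emph{depth} is the least $d\ge1$ such that the first $d$ entries distinguish $\nu_{n+1}$ from every other successor. Finally, $\sigma_{n+1}=\sigma_n\operatorname{sign}c_{\nu_n\nu_{n+1}}$ in case (a), and $\sigma_{n+1}=1$ in case (b). The walk is \emph{unsigned} if all $\sigma_n$ equal $1$.
\end{definition}

An unsigned walk takes the successor that was primed most recently before the current visit, and breaks ties by looking further back. This is the priority rule of lexicographic depth-first search~\citep{CK}, with revisits allowed. A prompt with distinct entries excludes ties altogether.

For $\chi\in\{0,1\}$ and $k=2+\chi$, define
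\begin{equation}\label{eq:kappa}
\kappa_\chi=\frac{h(k)+\chi k}{k\int_k^{h(k)}g(s)s^{-2}\,ds}.
\end{equation}

\begin{theorem}[Branch selection]\label{thm:rule}
Let $\chi\in\{0,1\}$ and $\kappa>\kappa_\chi$. There is a constant $K$, independent of $N$, $P$ and $A$, with the following property. Suppose that all steps $n<n_*\le\infty$ of the priming walk are defined and have depth at most $D$. If $\chi=0$, suppose also that the walk is unsigned. Let $Z_0\in[h(2+\chi),\kappa]$, let Assumption~\ref{ass} hold, and let
\begin{equation}\label{eq:small}
0<\theta\le\frac{\kappa^{-D}}{KP},\qquad \rho\le\theta^K,\qquad \eps\log(1/\rho)\le\theta^K .
\end{equation}
Then there are times $0=t_0<t_1<\cdots$ and amplitudes $Z_n\in[h(2+\chi),\kappa]$ such that the solution of (\ref{eq:model}), (\ref{eq:init}) satisfies, for every $n<n_*$:
\begin{itemize}
\item[(i)] $1/\kappa\le t_{n+1}-t_n\le\log\kappa$;
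\item[(ii)] on $[t_n,t_{n+1}-\theta]$ we have $Z_ne^{-(t-t_n)}\geq2$ and
$\|x(t)-\sigma_n\gamma(Z_ne^{-(t-t_n)})\xi^{\nu_n}\|_\infty\le\theta$;
\item[(iii)] on $[t_n,t_{n+1}]$ we have $|m_\lambda|\le\theta$ for all $\lambda\notin\{\nu_n,\nu_{n+1}\}$.
\end{itemize}
\end{theorem}

Since $\gamma(2)\ge1$, statement (ii) gives $\operatorname{sign}x=\sigma_n\xi^{\nu_n}$ at every neuron. Condition (\ref{eq:small}) does not involve $n_*$, so a fixed network follows a walk of bounded depth forever.

The proof, in Appendices~\ref{app:one} and~\ref{app:all}, has two parts. The first shows that a small saliency advantage decides the jump. The instability is subcritical, and the losing successors are amplified only polynomially before the winner suppresses them. The second shows that each visit deposits more saliency than the whole spread left by earlier visits. Saliencies therefore order the histories lexicographically.

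The logarithm in (\ref{eq:small}) is necessary.

\begin{proposition}[No transitions without enough separation]\label{prop:fail}
Let Assumption~\ref{ass} hold with $\rho\le P^{-4}$, and let $\eps\le1$ and $1<Z_0\le\kappa$. There is $K'=K'(\kappa)$ such that $\eps\log(1/\rho)\ge K'$ implies $\sum_{\lambda\ne\nu_0}|y_\lambda(t)|\le\rho^{1/2}$ for all $t\ge0$.
\end{proposition}

Consider, for example, a fixed directed cycle, a gain $\kappa>\kappa_1$, $Z_0\in[h(3),\kappa]$, and random memories. With probability tending to one as $N\to\infty$, noise-free retrieval lasts forever if $\eps\log N$ is below one positive constant. It never starts if $\eps\le1$ and $\eps\log N$ is above another.

\section{Programs: drawing the road map}

We now program the walk. Proofs for this section are in Appendix~\ref{app:prog}.

\paragraph{List programs.}
A \emph{list program} has finitely many disjoint lists of items, all initially tied, and a flowchart with two kinds of instruction.
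\begin{itemize}
\item \textsc{promote} $S$ has one exit. In every list it moves the items of $S$ ahead of the others, preserving the order within each of the two parts.
\item \textsc{branch} has one exit for each item of a given list. It takes the exit of the first item.
\end{itemize}
The first instruction is a promotion. The \emph{size} of the program is its total number of exits. Its \emph{age} is at most $D$ if, at each executed branch, the first item has been separated from every other item of its list by a promotion among the last $D$ executed instructions. A list whose items are promoted one at a time is a \emph{variable}, and its value is the item promoted last. One instruction can assign any number of variables. Boolean variables behave like the set lines and switches of~\citep{ADHL}, for which reachability is PSPACE-complete.

\begin{lemma}[Compilation]\label{lem:compile}
Given a list program of size $S$ and age at most $D\geq1$, one can construct in polynomial time a graph on at most $5S$ vertices and a prompt whose unsigned priming walk executes the program. The walk takes five steps per instruction and has depth at most $5D$.
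\end{lemma}

\paragraph{Realization by the network.}
Fix $\kappa>\kappa_0$. By Theorem~\ref{thm:rule}, a compiled walk of depth $D$ on $P$ vertices is followed forever by (\ref{eq:model}) in each of two settings:
\begin{itemize}
\item the orthogonal memories of case (b), with $N\le4P^2$ and with $1/\eps$ and $1/\iota$ polynomial in $P\kappa^D$;
\item with high probability, $10P$ independent uniform memories suitably assigned to the vertices, with $\iota=0$ and with $N$ and $1/\eps$ polynomial in $P\kappa^D$ (Appendix~\ref{app:random}).
\end{itemize}
All the constructions below are therefore carried out by the differential equation itself.

\begin{theorem}[Universality]\label{thm:univ}
A fixed Turing machine working on $n$ tape cells is simulated with $O(n)$ memories, at depth $O(n)$ and with $O(n)$ transitions per step. Given a graph and a prompt whose unsigned walk is promised to be infinite and of depth at most $P$, deciding whether the network in the first setting ever retrieves a specified memory is PSPACE-complete. Here $\eps$ and $\iota$ are rationals with $O(P)$ bits.
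\end{theorem}

\begin{theorem}[Maximal cycle length]\label{thm:length}
Every infinite priming walk on $P$ memories is eventually periodic, with period at most $2P^{P+1}$. If its depth is at most $D$, its period is at most $(2P)^D$. Conversely, for all large $P$ there are compiled walks with
\begin{itemize}
\item[(i)] least period $\exp(\Omega(P\log P))$ and depth $O(P)$;
\item[(ii)] least period $\exp(\Omega(k\log P))$ and depth $O(k)$, for each integer $1\le k\le\sqrt P$.
\end{itemize}
\end{theorem}

The period in (i) exceeds $C^P$ for every constant $C$, because information is held in the \emph{order} of the saliencies. By Remark~\ref{rem:orth} it is also attained with $N=P$ Hadamard memories. It then exceeds the number of states of any binary network with $N+P$ units. Taking $k=\lceil\log P\rceil$ in (ii) gives superpolynomial periods with $N$ and $1/\eps$ polynomial in $P$.

\paragraph{Input-controlled transitions.}
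In the finite state machine example of~\citep{BMPZB}, the input weights outgoing edges and each state is a memory. We let the input act on a single memory, the \emph{port}. A binary letter selects one of two successor sets for the port. It is held fixed during each visit to the port, and one letter is consumed per visit. Two further memories signal the outputs $0$ and $1$ when retrieved.

\begin{theorem}[Optimal finite state machines]\label{thm:fsm}
Every $n$-state Mealy machine with binary input and output is realized, on inputs of unlimited length, with $O(\sqrt{n\log n})$ memories. The depth and the number of transitions per letter are $O(\log n)$, so $N$ and $1/\eps$ are polynomial in $n$. Some $n$-state machines require $\Omega(\sqrt{n\log n})$ memories in every realization by a priming walk.
\end{theorem}

\section{Analytical illustration}

For SmoothF we have $g(s)=1-1/s$, and the integrals in (\ref{eq:kappa}) equal $5/32$ and $14/81$. Hence
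\[
\kappa_0=\tfrac{64}{5}=12.8,\qquad \kappa_1=\tfrac{162}{7}\simeq23.14 .
\]
The reduced map of~\citep{BMPZB} sustains an unbranched sequence only for $\kappa\ge\kappa_{\rm crit}\simeq12.74$. Universal computation is thus available at a gain about half a percent above the gain needed for replay. The values $\kappa=15$ and $Z_0=8$ used there lie in our range for unsigned walks.

For a small example, take the edges $1\to3$, $2\to3$, $3\to4$ and $3\to5$, together with $1\to4$ and $2\to5$. Start at memory $1$, with $\pi$ the indicator of $\{1,3\}$. The unsigned walk goes to $3$. There the histories of $4$ and $5$ are $(1,1,0)$ and $(1,0,0)$, so it continues to $4$. Started at $2$ with the indicator of $\{2,3\}$, it visits $2,3,5$. The same network leaves memory $3$ by different branches according to its past, whichever of $c_{34}$ and $c_{35}$ is larger.

\section{Limitations and future research}
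Four limitations should be noted. First, a trace of depth $D$ is exponentially small in $D$, and so are our bounds on $\eps$ and $\rho$. Theorems~\ref{thm:univ} and~\ref{thm:length}(i) use exponential timescale separation, and with random memories they use exponentially many neurons. Theorem~\ref{thm:fsm} uses only polynomial resources. Second, we do not treat successors with identical histories. The branching experiment of~\citep{BMPZB} is such a tie, and it suggests that overlaps can break ties. Third, we count what a given number of memories can do, and make no claim about the largest storage load $P/N$. Fourth, the constant $K$ is not optimized, so the theorems do not certify the values of $N$ and $\eps$ used in simulations.

\appendix
\section{One transition: through the junction}\label{app:one}

A transition is a slow passage through an imperfect pitchfork; see~\citep{KS} for the planar theory. Here many modes may be almost critical at once, and we need bounds polynomial in their number and in the inverse of their separation. We therefore argue directly.

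The symbols $C$ and $O(\cdot)$ denote constants depending only on $\kappa$ and $\psi$. Differential inequalities hold almost everywhere, and $e_\nu$ is the $\nu$-th basis vector of $\mathbb R^P$.

\subsection{Statement}
Fix a source $\nu$ and a sign $\sigma$, with $\sigma=1$ in case (b). Suppose that $Z:=|z_\nu(0)|=\|z(0)\|_\infty\in[4,\kappa]$. The reduced flow $\dot{\bar z}=-\bar z+\sigma\kappa g(\bar\alpha)Ae_\nu$, with $\bar\alpha(t)=Ze^{-t}$, has the solution
\begin{equation}\label{eq:red}
\bar z(t)=e^{-t}z(0)+\sigma w(t)Ae_\nu,\qquad w(t)=\kappa\bar\alpha(t)\int_{\bar\alpha(t)}^Z\frac{g(s)}{s^2}\,ds .
\end{equation}
Let $\mu$ maximize $\sigma z_\mu(0)$ among the successors of $\nu$. Let $T$ be the first time at which $\sigma\bar z_\mu=h(\bar\alpha)$, and put $Y=\bar\alpha(T)$ and $Z^+=h(Y)$. For $z_\mu(0)=0$ these are the escape time and saliency update of~\citep[Theorem~1]{BMPZB}. Set $\sigma'=\operatorname{sign}c_{\mu\nu}$ in case (a) and $\sigma'=1$ in case (b).

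\begin{lemma}[Passage to the leading successor]\label{lem:one}
There is $K_0=K_0(\kappa)$ such that the following holds under Assumption~\ref{ass}. Suppose that $T$ exists and $Y\ge2$. Suppose that $0<\delta\le1/P$ and $\sigma z_\mu(0)\ge\sigma z_\lambda(0)+\delta$ for every other successor $\lambda$. Let
\[
\theta\le\delta/K_0,\qquad \rho\le\theta^{K_0},\qquad \eps\log(1/\rho)\le\theta^{K_0},\qquad \|y(0)-\sigma\gamma(Z)e_\nu\|_1\le\theta^2 .
\]
Then $\|y-\sigma\gamma(\bar\alpha)e_\nu\|_1=O(\theta^2)$ on $[0,T-\theta^3]$. At some time $T'=T+O(\theta^3)$,
\[
\|z(T')-\bar z(T)\|_\infty=O(\theta^3),\qquad \|y(T')-\sigma\sigma'\gamma(Z^+)e_\mu\|_1=O(\theta^3).
\]
On $[0,T']$ we have $m_\lambda=O(\theta^2)$ for all $\lambda\ne\nu,\mu$.
\end{lemma}

\subsection{Preliminary estimates}
When $\iota=0$, system (\ref{eq:y}) is invariant under $(y,z)\mapsto(-y,-z)$, so we may take $\sigma=1$. No constant below depends on $K_0$. Enlarging $K_0$ makes $\theta$ small, and makes $\rho$ and $\eps\log(1/\rho)$ smaller than any fixed power of $\theta$. Note that $P\le1/\theta$. Write
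\[
a=y_\nu,\quad b=\sigma'y_\mu,\quad R=\sum_{\lambda\ne\nu,\mu}|y_\lambda|,\quad \alpha=|z_\nu|,\quad\beta=|z_\mu|,\quad\beta'=\max_{\lambda\ne\nu,\mu}|z_\lambda| .
\]
Let $R'=R+|b|$. Since $\psi'$ is even and Lipschitz, expansion about $a\xi^\nu$ gives, for $R'\le1$,
\begin{equation}\label{eq:single}
m_\nu=\psi(a)+O(\rho+R'^2),\qquad m_\lambda=\psi'(a)y_\lambda+O(\rho+R'^2)\quad(\lambda\ne\nu).
\end{equation}
For larger $b$, set $\xi=\xi^\nu$, $\xi'=\sigma'\xi^\mu$, $r=x-a\xi-b\xi'$, and
\[
p=\frac{\psi(a+b)+\psi(a-b)}2,\quad q=\frac{\psi(a+b)-\psi(a-b)}2,\quad S_\pm=\frac{\psi'(a+b)\pm\psi'(a-b)}2 .
\]
Let $Q(a,b)=q/b$, the mean of $\psi'$ between $a-b$ and $a+b$. Componentwise,
\[
\Psi(x)=p\xi+q\xi'+(S_++S_-\xi\xi')r+O(R^2).
\]
We average this against each memory and use Assumption~\ref{ass}. As long as $R\le\rho^{7/8}$, we get $m_\lambda=S_+y_\lambda+O(\rho)$ for $\lambda\ne\nu,\mu$, and
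\begin{align}
\eps\dot a&=-a+\alpha p+O(\rho),\label{eq:a}\\
\eps\dot b&=(-1+\beta Q)b+F,\qquad F=\beta\bigl(|c_{\mu\nu}|p+O(\rho^{7/4})\bigr)+\iota,\label{eq:b}\\
\eps\dot R&\le(-1+\beta'S_+)R+O(P\rho).\label{eq:R}
\end{align}
In particular $\sum_{\lambda\ne\nu,\mu}|m_\lambda|=O(\theta^4)$ and $F=O(\rho)$. In every step below the standing bounds give $\|m\|_1\le3$, so $z$, $\dot z$ and $y$ are $O(1)$ in the supremum norm.

On $[0,\infty)$ the function $\psi$ is smooth and concave. Hence, for $|b|\le a=O(1)$,
\begin{equation}\label{eq:taylor}
\psi(a)-O(b^2)\le p\le\psi(a),\qquad Q,\ S_+=\psi'(a)+O(b^2).
\end{equation}
We also need the following global form of subcriticality:
\begin{equation}\label{eq:sub}
Q(a,b)\ge\psi'(a^*)+b^2/C\qquad\text{if } |b|\le a\le a^*\text{ and }\gamma(1.9)\le a^*=O(1).
\end{equation}
By concavity it suffices to check this for $a=a^*$. For SmoothF it follows from $Q=1/((1+a)^2-b^2)$. For $\tanh$ we have $a\ge\gamma(1.9)>\sqrt3$ and $|\sinh b|\le(|b|/a)\sinh a$, so
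\[
\frac{Q(a,b)}{\psi'(a)}=\frac{\sinh(2b)/(2b)}{1+\sinh^2b/\cosh^2a}\ge\frac{1+2b^2/3}{1+b^2/3}.
\]

Finally, consider the reduced growth rate $\Lambda=-1+|\bar z_\mu|/h(\bar\alpha)$ on $[0,T+2\theta^3]$, where $\bar\alpha\ge1.9$. The ratio $\bar z_\mu/\bar\alpha$ starts in $[-1,1]$ and has derivative $\kappa g(\bar\alpha)/\bar\alpha\ge1/C$. By (\ref{eq:h}), the ratio $\bar\alpha/h(\bar\alpha)$ increases with time and is at most $3/5$. Thus $\Lambda\le-2/5$ while $\bar z_\mu\le\bar\alpha$. Afterwards $\Lambda$ increases with slope at least $1/C$, and it vanishes at $T$.

Let $T_-$ be the time at which $\Lambda=-1/3$. Since $\Lambda$ is Lipschitz and $\Lambda(0)\le-3/4$, both $T_-$ and $T-T_-$ are at least $1/C$. From $T_-$ on we have $\bar z_\mu>2$. For $\lambda\ne\nu,\mu$, formula (\ref{eq:red}) gives
\begin{equation}\label{eq:comp}
|\bar z_\lambda|\le\max\{\bar\alpha,\ \bar z_\mu-\delta/\kappa\},\qquad\text{and hence}\qquad -1+\frac{|\bar z_\lambda|}{h(\bar\alpha)}\le-\frac\delta C .
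\end{equation}

\subsection{Proof of Lemma~\ref{lem:one}}

\paragraph{Step 1: settling.}
Suppose $t\le\theta^4$, $R'\le2\theta^2$ and $|a-\gamma(Z)|\le\theta$. Then $z=z(0)+O(\theta^4)$, $|z_\lambda|\psi'(a)\le1/4+O(\theta)$, and $PR'^2\le2\theta R'$. By (\ref{eq:single}),
\[
\eps\dot R'\le-R'/2+O(P\rho),\qquad \eps\dot a=-a+Z\psi(a)+O(\theta^4).
\]
The root $\gamma(Z)$ is linearly stable with rate at least $3/4$. Both deviations therefore stay at most $\theta^2$. At $\tau_0=4\eps\log(1/\rho)\le\theta^4$ we have
\[
R'=O(P\rho),\qquad a=\gamma(\bar\alpha)+O(\theta^4),\qquad z=\bar z+O(\theta^4).
\]

\paragraph{Step 2: fixation and escape.}
Let $B(t)=\theta^4$ for $t<T-\theta^3$, and $B(t)=\theta$ afterwards. Let $\tau_1>\tau_0$ be the first time at which
\[
|b|=B,\qquad R=\rho^{7/8},\qquad a=1/2,\qquad\text{or}\qquad t=T+2\theta^3 .
\]
We claim that $\tau_1\ge T-\theta^3$ and $b(\tau_1)=\theta$. All estimates in this step are on $[\tau_0,\tau_1]$.

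We have $\|m-\psi(a)e_\nu\|_1=O(B)$ and $\int B\,dt=O(\theta^4)$. Since $A_{\nu\nu}=0$, it follows that $\alpha=\bar\alpha+O(\theta^4)$. For $a\ge1/2$ we can write $-a+\bar\alpha\psi(a)=-k(t)(a-\gamma(\bar\alpha))$ with $k(t)\ge1/C$. The function $\gamma(\bar\alpha)$ is Lipschitz, $\eps\le\theta^4$, and $B$ is nondecreasing. So (\ref{eq:a}) and (\ref{eq:taylor}) give
\begin{equation}\label{eq:track}
-O(\theta^4+B^2)\le a-\gamma(\bar\alpha)\le O(\theta^4).
\end{equation}
In particular $a>1/2$. Inserting (\ref{eq:track}) into the slow equation gives $z=\bar z+O(\theta^4)$. By (\ref{eq:taylor}), (\ref{eq:sub}) and (\ref{eq:track}), the rate $\ell=-1+\beta Q$ satisfies
\begin{equation}\label{eq:ell}
\Lambda-O(\theta^4)\le\ell\le\Lambda+O(\theta^4+B^2).
\end{equation}

By (\ref{eq:comp}), $-1+\beta'S_+\le-\delta/C+O(\theta^2)\le-\theta$. Thus $R=O(\rho/\theta^2)<\rho^{7/8}$. Before $T-\theta^3$ we have $\ell\le-\theta^3/C$, so $|b|=O(\rho/\theta^3)<\theta^4$. This proves $\tau_1\ge T-\theta^3$, and with it the first assertion of the lemma.

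We next determine the sign of $b$. We have $p\ge\psi(1/2)-O(\theta^2)\ge0.3$. Both cases of Assumption~\ref{ass} then give $F\ge\min\{\beta,1\}\rho^{3/2}/4$. Moreover $\beta\ge1$ from time $T_--\eps$ on, and $-1\le\ell\le-1/4$ on $[\tau_0,T_-]$. Variation of constants yields
\[
b(T_-)\ge-e^{-1/(C\eps)}+(1-e^{-1})\rho^{3/2}/4\ge\rho^2 .
\]
The inequality $\eps\dot b\ge-b+F$ keeps $b\ge\rho^2$ afterwards. For $t\ge T+\theta^3$, (\ref{eq:ell}) gives $\ell\ge\theta^3/C$. If $\tau_1=T+2\theta^3$, then $b(\tau_1)\ge\rho^2\exp(\theta^6/(C\eps))>1$, a contradiction. This proves the claim.

\paragraph{Step 3: the jump.}
In Steps 3 and 4 we work under the provisional bounds $t\le\tau_1+\theta^3$ and $R\le\rho^{7/8}$. Then $z=\bar z(T)+O(\theta^3)$, so by (\ref{eq:comp})
\[
\alpha=Y+O(\theta^3),\qquad\beta=Z^++O(\theta^3),\qquad\beta'\le Z^+ .
\]
Consider the phase $\theta\le b\le a$. Equations (\ref{eq:a}), (\ref{eq:taylor}) and (\ref{eq:track}) keep $a\le a^*:=\gamma(Y)+C\theta^3$. Since $Z^+\psi'(a^*)=1-O(\theta^3)$, inequality (\ref{eq:sub}) gives
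\[
L:=-1+Z^+Q\ge b^2/C,\qquad \eps\dot b/b=L+O(\theta^3)\ge L/2 .
\]
So $b$ increases and reaches $a$ within time $O(\eps/\theta^2)$.

The competitors may be unstable during this phase, but their growth rate is controlled by that of $b$:
\[
-1+\beta'S_+\le L+O(b^2)\le CL\le2C\,\eps\dot b/b .
\]
Integrating (\ref{eq:R}) gives $R\le(b/\theta)^{2C}\bigl(R(\tau_1)+O(P\rho/\theta^2)\bigr)\le\rho\,\theta^{-O(1)}$.

\paragraph{Step 4: capture.}
Set $u=b+a$, $v=b-a$ and $J_\pm=(Z^+\pm Y)/2$. By (\ref{eq:h}), $J_+\ge3$ and $J_-\ge1$. Equations (\ref{eq:a}) and (\ref{eq:b}) become the cooperative system
\begin{align*}
\eps\dot u&=-u+J_+\psi(u)+J_-\psi(v)+O(\theta^3),\\
\eps\dot v&=-v+J_-\psi(u)+J_+\psi(v)+O(\theta^3),
\end{align*}
starting from $u\ge2\theta$ and $v=0$. The region $u\ge\theta$, $v\ge0$ is forward invariant, and in it $\eps\dot v\ge\theta/2$ whenever $v\le\theta$. After time $2\eps$, both $u$ and $v$ are at least $\theta$.

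From then on $\min\{u,v\}$ is a supersolution of $\eps\dot s=-s+Z^+\psi(s)-C\theta^3$, and $\max\{u,v\}$ is a subsolution of the same equation with $+C\theta^3$. The field $-s+Z^+\psi(s)$ has slope at least $3$ at zero. Its only positive zero is $\gamma(Z^+)$, where its slope is at most $-3/4$. After a further time $O(\eps\log(1/\theta))$, both $u$ and $v$ therefore equal $\gamma(Z^+)+O(\theta^3)$. Call this moment $T'$.

The rate in (\ref{eq:R}) is $O(1)$, so we still have $R\le\rho\,\theta^{-O(1)}$. For large $K_0$ this is less than $\rho^{7/8}$, and $T'-\tau_1=O(\eps/\theta^2)<\theta^3$. Hence the provisional bounds are never attained. At $T'$ we have $a=O(\theta^3)$ and $b=\gamma(Z^+)+O(\theta^3)$. The bound on $m_\lambda$ follows from (\ref{eq:single}) in Step 1 and from $R\le\rho^{7/8}$ afterwards. \qed

\section{All transitions: the long drive}\label{app:all}

\subsection{Proof of Theorem~\ref{thm:rule}}
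Let $Z_*=h(2+\chi)$. Since $\kappa>\kappa_\chi$, continuity provides $Y_*\in(2+\chi,Z_*)$ with
\begin{equation}\label{eq:gain}
\kappa Y_*\int_{Y_*}^{Z_*}g(s)s^{-2}\,ds>h(Y_*)+\chi Y_* .
\end{equation}
Put $c_0=Y_*(Y_*-2-\chi)>0$. Let $T_n$, $Y_n$ and $w_n=w(T_n)$ be the quantities of Appendix~\ref{app:one} for the source $\nu_n$, the sign $\sigma_n$ and the initial saliency $z(t_n)$. Define
\[
\zeta^0=Z_0\pi,\qquad\zeta^{n+1}=e^{-T_n}\zeta^n+\sigma_nw_nAe_{\nu_n}.
\]
We prove by induction that
\begin{equation}\label{eq:ind}
\begin{gathered}
Z_n:=|z_{\nu_n}(t_n)|=\|z(t_n)\|_\infty\in[Z_*,\kappa],\\
\|y(t_n)-\sigma_n\gamma(Z_n)e_{\nu_n}\|_1\le\theta^2,\qquad\|z(t_n)-\zeta^n\|_\infty\le\theta^2 .
\end{gathered}
\end{equation}
This holds for $n=0$. Assume it holds up to some $n<n_*$.

\paragraph{Size of the deposit.}
If $\chi=0$, then $\zeta^n\ge0$. For either $\chi$, every entry of $\sigma_nz(t_n)$ is therefore at least $-\chi Z_n-\theta^2$. By (\ref{eq:red}) and (\ref{eq:gain}), the leading successor $\mu$ has $\sigma_n\bar z_\mu>h(\bar\alpha)$ when $\bar\alpha=Y_*$. The opposite inequality holds initially. So $T_n$ exists and $Y_n>Y_*$. At $T_n$ the first term of (\ref{eq:red}) has size at most $Y_n$, and hence
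\begin{equation}\label{eq:deposit}
w_n\ge h(Y_n)-Y_n\ge Y_n^2-Y_n\ge(1+\chi)Y_n+c_0 .
\end{equation}
In particular $2\le w_n\le\kappa g(\kappa)(1-e^{-T_n})$. It follows that
\begin{equation}\label{eq:contract}
2/\kappa\le e^{-T_n}\le1-2/\kappa,\qquad Z_*<h(Y_*)\le h(Y_n)\le\kappa e^{-T_n}+w_n\le\kappa-2(1-g(\kappa)).
\end{equation}

\paragraph{Saliencies order the histories.}
Let $\mu=\nu_{n+1}$ and let $\lambda$ be another successor of $\nu_n$. Suppose their histories first differ at the entry of visit $k<n$. Then $\sigma_n\sigma_k(A_{\mu\nu_k}-A_{\lambda\nu_k})=1$, and all later deposits cancel. The entries of $\zeta^k$ lie in an interval of length $(1+\chi)(Z_k+\theta^2)$. By (\ref{eq:deposit}) and (\ref{eq:contract}),
\[
\sigma_n(\zeta^n_\mu-\zeta^n_\lambda)\ge e^{-(T_{k+1}+\dots+T_{n-1})}\bigl(w_k-(1+\chi)Y_k-2\theta^2\bigr)\ge\kappa^{-D}c_0/2 .
\]
If the histories first differ at the prompt, then $n\le D$, and the difference is at least $\kappa^{-D}Z_0/P$. In both cases $\mu$ leads in $\sigma_nz(t_n)$ by at least $\delta=\kappa^{-D}/(CP)$.

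\paragraph{Closing the induction.}
For large $K$, Lemma~\ref{lem:one} applies. Set $t_{n+1}=t_n+T'$. Errors do not accumulate, because
\[
\|z(t_{n+1})-\zeta^{n+1}\|_\infty\le(1-2/\kappa)\theta^2+O(\theta^3)\le\theta^2 .
\]
The saliency $|z_\mu(t_{n+1})|=h(Y_n)+O(\theta^3)$ is the largest one by (\ref{eq:comp}), and it lies in $[Z_*,\kappa]$ by (\ref{eq:contract}). The lemma gives the bound on $y(t_{n+1})$. This proves (\ref{eq:ind}). Statements (i)--(iii) follow from the lemma and (\ref{eq:contract}). \qed

\begin{remark}[Inputs and disturbances]\label{rem:input}
On $[t_n,t_{n+1}]$, the columns of $A$ other than column $\nu_n$ enter the proof only through the bound $0\le A_{\lambda\lambda'}\le1$. They may therefore vary in time, with $A_{\mu\nu_k}$ in the histories read during visit $k$. This covers the input port. The theorem also survives arbitrary disturbances of supremum norm at most $\rho^2$ in both equations of (\ref{eq:model}). They add to $x$, to each $m_\lambda$ and to $\dot z$ terms of size at most $\rho^2$, which all the estimates absorb.
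\end{remark}

\begin{remark}[Arbitrary orthogonal memories]\label{rem:orth}
The condition on products of four memories can be dropped if, besides (\ref{eq:small}), we require $\theta\le\kappa^{-D}/(KP^2)$ and $\rho\le\exp(-\theta^{-4})$. Without that condition, each $m_\lambda$ with $\lambda\ne\nu,\mu$ gains a term $O(|b|R)$, since $S_-=O(|b|)$. The rate in (\ref{eq:R}) then gains $O(P|b|)$, and the other estimates are unchanged. In Step 2 this term is negligible compared with $\delta$. Steps 3 and 4 last $O(\eps/\theta^2)$, so they amplify $R$ by at most $\exp(O(\theta^{-3}))$. This still leaves $R<\rho^{7/8}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:fail}}
Take $\nu=\nu_0$, and note that $\rho\le e^{-K'}$ is small. As long as $R'\le\rho^{1/2}$, (\ref{eq:single}) gives
\[
\sum_{\lambda\ne\nu}|m_\lambda|=O(\rho^{1/2}),\qquad \eps\dot R'\le(\|z\|_\infty-1)R'+O(\rho^{3/4}).
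\]
Thus $\|z\|_\infty=O(1)$ and $|z_\nu|\le\kappa e^{-t}+O(\rho^{1/2})$. Once $|z_\nu|\le1/2$, the amplitude $|a|$ decays to $O(\rho)$ at rate at least $1/(2\eps)\ge1/2$. The slow equation then gives $\|z\|_\infty\le1/2$ from some time $O(1)$ on. Until that time, $R'\le O(\rho^{3/4})e^{O(1/\eps)}\le\rho^{5/8}$ if $K'$ is large. Afterwards $\eps\dot R'\le-R'/2+O(\rho^{3/4})$. So $R'$ never reaches $\rho^{1/2}$. \qed

\section{Programs: building the interchanges}\label{app:prog}

\subsection{Proof of Lemma~\ref{lem:compile}}
Subdivide each arrow of the flowchart by four new vertices, and call the result the \emph{skeleton}. It has at most $5S$ vertices. Place the instructions in layer $0$ and the new vertices in layers $1,\dots,4$, counted modulo $5$. The children of a \textsc{branch} are its \emph{arms}, each labelled by an item. The transition graph has two kinds of edge:
\begin{itemize}
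\item every vertex points to its children and grandchildren in the skeleton;
\item the layer-$2$ vertex following a promotion points to all arms labelled by the promoted items.
\end{itemize}
There are no loops. The prompt is the indicator of the first instruction and its child, so step $0$ leads to that child.

Suppose that $\nu_n$ lies in layer $j$ and is a child of $\nu_{n-1}$. The successors of $\nu_{n-1}$ include all children of $\nu_n$. They lie in layers $j$ and $j+1$, and possibly in layer $1$ if $j=3$. The successors of $\nu_n$ other than its children lie in layer $j+2$, and possibly in layer $1$ if $j=2$. These two sets of layers are disjoint for every $j$. Hence the second entry of the history singles out the children of $\nu_n$ among its successors, and the walk stays on the skeleton.

Only a \textsc{branch} has several children. Its arms have prompt value $0$ and the same predecessors along edges of the first kind. Their histories thus differ exactly at the executed promotions that separate their labels. The most recent such promotion decides both their lexicographic order and the order of their labels in the list. So the walk takes the correct exit, at depth at most $5D$. \qed

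\subsection{Random memories}\label{app:random}
The compiled walk is unsigned as soon as all overlaps along skeleton edges are positive. Order the $P$ vertices with the instructions first. Each vertex then has at most two earlier neighbours in the skeleton. Reveal independent uniform patterns one at a time, and assign a pattern to the next vertex if it has positive overlap with those neighbours.

Given two patterns whose overlap is at most $N^{-2/5}$ in absolute value, the central limit theorem shows that this has probability $1/4-o(1)\ge1/5$. So $10P$ patterns suffice and satisfy Assumption~\ref{ass}(a), except with probability $e^{-\Omega(P)}+O(P^2N^{-1/10})$. Unused patterns become isolated vertices.

\subsection{Proof of Theorem~\ref{thm:univ}}
Use one variable for each tape cell, and one for the pair formed by the machine state and the head position. One promotion initializes them all. Each round first branches on every cell in turn and reassigns the value found. It then branches on the state and position, branches on the scanned cell, and makes the assignments of one machine step. Acceptance and rejection lead to two separate instructions that repeat \textsc{promote} $\emptyset$ forever.

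The size and the length of a round are $O(n)$. Every variable is assigned in each round, so the age is $O(n)$ as well. Apply Lemma~\ref{lem:compile}, and add isolated vertices until the depth is at most $P$. Then (\ref{eq:small}) can be met with $\theta$, $\rho$ and $\eps$ of the form $2^{-O(P)}$.

By Theorem~\ref{thm:rule}, a memory is retrieved if the walk visits it, and otherwise its overlap never exceeds $\theta$. Taking the accepting instruction as the target proves PSPACE-hardness. For membership, observe that the triple consisting of $\nu_n$, $\sigma_n$ and the lexicographic weak order of the words $\cH_n(\mu)$ determines the next triple. There are at most $2P^{P+1}$ triples, so the walk can be simulated for that many steps in polynomial space. \qed

\subsection{Proof of Theorem~\ref{thm:length}}
The count of triples just given proves the first upper bound. At depth at most $D$ and for $n\ge D$, the last $D$ pairs $(\nu_k,\sigma_k)$ determine the next pair. This proves the second.

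\paragraph{Part (i).}
We enumerate permutations by Langdon's rotation method~\citep{Lan}. Start with the list $(1,\dots,n)$ and with $k=n$, and repeat the following round:
\begin{quote}
Move the first item $i$ to position $k$. If $i=k>1$, decrease $k$ by one. Otherwise set $k=n$.
\end{quote}
At the start of each round, the items $k+1,\dots,n$ are in their original positions.

The rounds with $k=n$ come in blocks of $n$. A block starts with item $n$ last, runs through all rotations of the list, and restores it. Deleting the blocks leaves the run of the algorithm on $n-1$ items, and a block precedes each round of that run with $k=n-1$. Every order is a rotation of one with $n$ last. By induction on $n$, each of the $n!$ orders therefore occurs infinitely often at the start of a round with $k=n$. At most $n-1$ rounds separate two blocks, and every item is first once in each block.

To implement this, keep a variable for $k$, Boolean variables $E_i$ recording whether $k=i$, and a Boolean flag. Initialization takes $n+1$ promotions. One round is as follows.
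\begin{enumerate}
\item Branch on the list. At exit $i$, promote $\{1,\dots,n\}\setminus\{i\}$ and copy $E_i$ to the flag. All exits then merge.
\item Branch on $k$. At exit $k$, promote $\{1,\dots,k\}$ in the list, branch on the flag, and assign the new values of $k$ and of all the $E_i$ in one instruction.
\end{enumerate}
The first promotion sends $i$ to the end of the list. Since $i\le k$, the second leaves it in position $k$. The size is $O(n)$, and a round executes $O(1)$ instructions.

All variables are assigned in every round. Each item is first at least once in any $3n$ consecutive rounds, and it is then separated from all the other items. So the age is $O(n)$, and the whole order of the list is a function of the last $O(n)$ vertices of the walk. The period is therefore at least $n!$. Take $n$ proportional to $P$ and add isolated vertices.

\paragraph{Part (ii).}
Use a counter with $k$ digits in base $q$. Each round branches on and reassigns every digit, keeping the carry in the flowchart position. The size is $O(kq)$ and the age is $O(k)$. The vertices visited in a round determine the value of the counter, so the period is at least $q^k$. Take $q$ proportional to $\sqrt P$. \qed

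\subsection{Proof of Theorem~\ref{thm:fsm}}
We use the classical device of splitting the transition table into rows and columns (compare~\citep{HH}). Store the state in $\ell=\lceil\log_2n\rceil$ Boolean variables. Call the first $r=\lceil(\ell+\log_2\ell)/2\rceil$ bits the \emph{row} and the remaining bits the \emph{column}. For each column $j$, introduce Boolean variables $B_{j,1},\dots,B_{j,\ell+1}$. After the initial state is assigned, each letter is processed as follows.
\begin{enumerate}
\item Assign the letter to a variable. The layer-$2$ vertex of this promotion is the port (Remark~\ref{rem:input}).
\item Read the letter and the row with a binary decision tree. At each leaf, one promotion assigns to every $B_{j,\cdot}$ the next state and the output for that letter, that row and column $j$.
\item Read the column with a second tree. At leaf $j$, copy $B_{j,1},\dots,B_{j,\ell}$ to the state variables. Then branch on $B_{j,\ell+1}$ to one of two output instructions.
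\end{enumerate}
The size is $O(2^r+\ell\,2^{\ell-r})=O(\sqrt{n\log n})$. Each letter takes $O(\ell)$ instructions. Every variable that is read was assigned during the current or the previous letter, so the age is $O(\ell)$. Lemma~\ref{lem:compile} and Theorem~\ref{thm:rule} give the upper bound.

For the lower bound, associate with each map $f:\mathbb Z_n\to\mathbb Z_n$ a machine with initial state $0$. Letter $0$ adds one to the state, and letter $1$ applies $f$. The output is $1$ exactly when the new state is $0$. The response to the word $0^s\,1\,0^n$ reveals $f(s)$, so these machines have $n^n$ distinct behaviours.

A realization on $P$ memories is determined by two adjacency matrices, the overlap signs, the prompt, and the choice of initial memory, port and outputs. There are $2^{O(P^2)}$ such choices. Hence $P^2=\Omega(n\log n)$ for some $f$. \qed

\end{document}
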